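\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Q}{\mathbf{Q}}
\newcommand{\QC}{\mathbf{Q}_{\mathbf{C}}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\St}{\mathcal{S}}

\begin{document}

\title{\bf Minimum Constrained Sample Size for Polynomial Performance Indices on a Box}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many evaluations of a performance index are needed to find, with confidence $1-\delta$, a point in the best fraction $\eps$ of a constrained parameter set of volume at least $\rho$. The parameters are uniform on a box of arbitrary dimension. The index is an unknown polynomial of degree at most $d$ and is evaluated exactly; tests of the constraints are not counted. Chen and Zhou showed that $\lceil \ln\frac1\delta/\ln\frac1{1-\eps}\rceil$ feasible random samples suffice, whatever $\rho$ is. We prove that for sufficiently small $\rho$ no adaptive algorithm can save even one evaluation, already for a linear index and a single quadratic constraint. On the other hand, for fixed $d$ we construct a sampling scheme whose number of evaluations is polylogarithmic in $1/(\rho\eps)$. For fixed $d\ge1$, fixed $\delta\le 1/3$ and all $\eps\le 1/10$, we show that the minimum number of evaluations is $M=\min\{\frac1\eps,\ \ln^d\frac{1}{\rho\eps}\}$ up to powers of $\ln M$.
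\end{abstract}

\section{Introduction}

Since exact worst-case robustness analysis is intractable in general \cite{Braatz}, one often settles for a parameter value that is beaten on only a small fraction $\eps$ of the parameter space. Khargonekar and Tikku \cite{KT} and Tempo, Bai and Dabbene \cite{TBD} showed that the best of
\begin{equation}\label{Nc}
N_c(\eps,\delta):=\left\lceil \frac{\ln\frac1\delta}{\ln\frac1{1-\eps}}\right\rceil
\end{equation}
independent samples has this property with probability at least $1-\delta$. The formula goes back to the tolerance limits of Wilks \cite{Wilks}. Chen and Zhou \cite{CZ} treated problems with constraints, where the fraction is measured relative to a constrained subset of volume $\rho$. In their indirect approach, infeasible samples are discarded and the performance index is evaluated at $N_c$ feasible ones. This constrained sample size depends neither on the number $n$ of parameters nor on $\rho$.

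Chen and Zhou also proved that \eqref{Nc} is necessary, under a mild condition on the distribution of the index. That statement concerns independent sampling. It says nothing about an algorithm that chooses its evaluation points and exploits the structure of the index. The most common structure in robust control is affine or polynomial dependence on the parameters. Interpolation recovers a polynomial of degree $d$ from $\binom{n+d}{d}$ values, but this number grows with $n$. The question is whether \eqref{Nc} can be improved while remaining free of $n$, and perhaps also of $\rho$.

We answer this question for uniform parameters on a box and polynomial indices of fixed degree $d\ge1$, counting exact evaluations of the index. The answer has two parts. If the bound must be free of both $n$ and $\rho$, then \eqref{Nc} is exactly optimal among all adaptive randomized algorithms, even for linear indices. If the bound may depend on $\ln\frac1\rho$, then the factor $1/\eps$ can be replaced by a power of $\ln\frac1{\rho\eps}$. More precisely, for $\eps\le 1/10$ and $\delta\le 1/3$ the minimum number $N_d$ of evaluations satisfies
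\begin{equation}\label{main}
c_d\,\frac{M}{\ln^{d+1}M}\ \le\ N_d\ \le\ C_d\,M\,\ln^{2d}M\,\ln\frac1\delta,
\qquad M:=\min\left\{\frac1\eps,\ \ln^d\frac1{\rho\eps}\right\},
\end{equation}
where $c_d,C_d>0$ depend only on $d$. Thus, for fixed $\delta$ and up to logarithmic factors, the indirect approach is optimal precisely when $\rho$ is as small as $\exp(-\eps^{-1/d})$.

The upper bound rests on a geometric construction. In a box of any dimension, we give a random finite set that lies in an affine subspace of dimension $O(\Lambda\ln^2\Lambda)$ and meets any given set of volume $e^{-\Lambda}$ with probability at least $0.99$. This dimension is optimal up to the factor $\ln^2\Lambda$.

Restriction to random subspaces has been used in optimization by Barvinok \cite{Barvinok}, for a special class of ``focused'' polynomials, and by Cartis, Massart and Otemissov \cite{CMO}, for Lipschitz functions and functions of low effective dimension. Those results approximate the optimal value, which is a different goal from the volume criterion \cite{PS}. Closer to our construction are the theorem of Klartag and Regev \cite{KR} on sampling subsets of the sphere by random subspaces, and the random subcubes of Amireddy, Behera, Paraashar, Srinivasan and Sudan \cite{ABPSS}. We borrow from \cite{ABPSS} both the subcube and its second-moment analysis by hypercontractivity. A single such subcube, however, needs dimension of order $\Lambda^2$, which would double the exponent $d$ in \eqref{main}. We reach nearly linear dimension by treating the coordinates in stages, in a manner reminiscent of the iteration in \cite{ALWZ}.

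Our exact lower bound comes down to finding a zero entry of a nonnegative vector by real linear measurements. The complementary problem of finding a nonzero entry was studied in \cite{ACK}. The lower bound in \eqref{main} uses the relative entropy method of Arias-Castro, Cand\`es and Davenport \cite{ACD}. We know of no earlier version of either the exact bound or \eqref{main}.

The results have some limits. They concern the number of evaluations, and our scheme does not reduce the number of constraint tests. Its constants are large. The logarithmic gap in \eqref{main} remains open, as does the sharp dependence on $\delta$ when $\rho$ is not small.

The rest of the paper proceeds as follows. Section 2 defines the problem. Section 3 proves the exact lower bound. The low-dimensional sample is constructed in Section 4, and the two sides of \eqref{main} are derived in Section 5.

\section{Preliminaries and Problem Formulation}

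Let $\Q=[0,1]^n$, and let $\vol$ denote Lebesgue measure. Any other box reduces to this one by an affine change of variables. The constrained subset $\QC\subseteq\Q$ is a Borel set of positive volume, and its points are called feasible. We wish to minimize an index $u$ over $\QC$; maximization is covered by changing the sign of $u$. Throughout, $\eps,\delta\in(0,1)$, $\rho\in(0,1]$ and $d\ge1$. We write $[n]=\{1,\dots,n\}$. For $S\subseteq[n]$, the indicator vector of $S$ is $\one_S$, and $e_i=\one_{\{i\}}$.

\subsection{Reliability and Number of Evaluations}

Following \cite{CZ}, we call a point $\hat q\in\QC$ \emph{reliable} if
\[
\frac{\vol\{q\in\QC:\ u(q)\ge u(\hat q)\}}{\vol\QC}\ \ge\ 1-\eps .
\]
An \emph{algorithm of size $N$} chooses points $q^1,\dots,q^N\in\Q$ in turn and observes the exact values $u(q^t)$. Each $q^t$ is a Borel function of a random seed and of the earlier values. The algorithm may depend on $n$ and $\QC$ in any way, and it may evaluate $u$ at infeasible points. It \emph{succeeds} if one of $q^1,\dots,q^N$ is reliable. In that case the best feasible one among them is reliable.

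Define $N_d(\rho,\eps,\delta)$ as the least $N$ with the following property. For every $n$ and every $\QC$ with $\vol\QC\ge\rho$, some algorithm of size $N$ succeeds with probability at least $1-\delta$ for every real polynomial $u$ of total degree at most $d$.

For any Borel $u$, let $F_u$ be the distribution function of $u$ on $\QC$, and put
\begin{equation}\label{target}
\xi:=\inf\{x:F_u(x)\ge\eps\},\qquad \mathbf A_u:=\{q\in\QC:\ u(q)\le\xi\}.
\end{equation}
Right continuity gives $\vol\mathbf A_u\ge\eps\vol\QC$. Since $F_u(x)<\eps$ for $x<\xi$, every point of $\mathbf A_u$ is reliable. Independent sampling from $\QC$ therefore gives the bound of \cite{CZ},
\begin{equation}\label{CZbound}
N_d(\rho,\eps,\delta)\le N_c(\eps,\delta).
\end{equation}

\subsection{A Family of Constrained Subsets}

For $1\le d\le n$ define
\[
\psi_d(q):=\sum_{i=1}^n q_i(1-q_i)+\Big(\sum_{i=1}^n q_i-d\Big)^2 .
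\]
The squares $q_i^2$ cancel, so $\psi_d$ is a multi-affine quadratic.

\begin{lemma}\label{cells}
Let $0<\tau\le 1/10$. The set $\{q\in\Q:\psi_d(q)<\tau\}$ is a disjoint union of cells $\mathbf E_S$, one for each $S\subseteq[n]$ with $|S|=d$. Every $q\in\mathbf E_S$ satisfies $\|q-\one_S\|_1<2\tau$. All cells have the same volume, which is at least $(\tau/(2n))^n$.
\end{lemma}

\begin{proof}
Suppose $\psi_d(q)<\tau$, and let $z$ be a vertex of $\Q$ nearest to $q$. Then $\|q-z\|_1\le2\sum_i q_i(1-q_i)<2\tau$. Hence $|\sum_i z_i-d|<2\tau+\sqrt\tau<1$, so $z=\one_S$ with $|S|=d$. This defines the cells. Their volumes are equal because $\psi_d$ is symmetric. Finally, if $q\in\Q$ and $\|q-\one_S\|_\infty\le\tau/(2n)$, then $\psi_d(q)\le\tau/2+\tau^2/4<\tau$.
\end{proof}

\section{Exact Lower Bound}

One evaluation of a linear index may involve all of its coefficients. We shall draw the coefficients on widely separated scales. After the earlier measurements are eliminated, each new one is then dominated by a single coefficient, whose randomness hides all the others.

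\begin{theorem}\label{exact}
Let $N\ge1$ satisfy $(1-\eps)^N>\delta$. Then there exist $n$ and $\tau>0$ such that, for $\QC=\{q\in\Q:\psi_1(q)<\tau\}$, every algorithm of size $N$ fails with probability greater than $\delta$ for some linear index with nonnegative coefficients.
\end{theorem}

\begin{proof}
Choose $\eps'\in(\eps,1)$ and $\zeta>0$ with $(1-\eps')^N>\delta+3\zeta$. Choose $n$ so large that a binomial variable with parameters $n,\eps'$ is at most $\eps n$ with probability at most $\zeta$. Put
\[
\gamma:=\frac{\zeta}{2nN},\qquad
R:=\frac{2N(n+1)^{N+1}}{\zeta}\ln\frac1\gamma,\qquad
\tau:=2^{-N-4}e^{-R}.
\]
By Lemma \ref{cells}, $\QC$ consists of cells $\mathbf E_1,\dots,\mathbf E_n$ of equal volume near $e_1,\dots,e_n$.

Draw the following independently: $U_i$ uniform on $[0,1]$ and $a_i$ uniform on $[1,2)$ for $i\in[n]$, and a set $Z\subseteq[n]$ that contains each index independently with probability $\eps'$. Define
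\[
\sigma_i:=e^{-RU_i},\qquad
s_i:=\begin{cases}0,& i\in Z,\\ \sigma_i,& i\notin Z,\end{cases}\qquad
v_i:=s_ia_i,\qquad u(q):=\langle q,v\rangle .
\]
By Fubini's theorem it suffices to show that every deterministic algorithm of size $N$ fails on this random index with probability at least $(1-\eps')^N-3\zeta$. Fix such an algorithm.

\medskip\noindent\emph{Step 1: a simulation that does not use $a$.}
Given $s\in[0,1]^n$ and $b\in[1,2)^N$, the simulation $\mathrm{Sim}(s,b)$ answers the queries of the algorithm as follows. It stores a list of equations $\langle w^l,v\rangle=y_l$, each with a \emph{pivot} index $p_l$ such that $w^l_{p_l}\ne0$. The list is initially empty.

On the $t$-th query $q$, start from $(w,c)=(q,0)$. For each stored equation, in order, replace $(w,c)$ by
\begin{equation}\label{elim}
(w-\nu w^l,\ c+\nu y_l),\qquad \nu=w_{p_l}/w^l_{p_l}.
\end{equation}
Then proceed in one of two ways.
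\begin{itemize}
\item If $w_js_j=0$ for all $j$, answer $c$. We call this step idle.
\item Otherwise let $p$ be the smallest index maximizing $|w_j|s_j$. Answer $c+w_ps_pb_t$, and store the equation $\langle w,v\rangle=w_ps_pb_t$ with pivot $p$.
\end{itemize}
As usual in Gaussian elimination, the reduced vector $w$ vanishes at all earlier pivots. Moreover, $\langle q,v\rangle=c+\langle w,v\rangle$ whenever $v$ satisfies the earlier equations.

\medskip\noindent\emph{Step 2: the simulation often avoids $Z$.}
Let $b$ be uniform on $[1,2)^N$ and independent of $(\sigma,Z)$. We claim that, with probability at least $(1-\eps')^N$, no query of $\mathrm{Sim}(s,b)$ lies in $\bigcup_{i\in Z}\mathbf E_i$.

Consider first $\mathrm{Sim}(\sigma,b)$, and write $\|w\|_\sigma=\max_j|w_j|\sigma_j$. Suppose a query $q$ lies in $\mathbf E_i$ and $i$ is not yet a pivot. Each operation \eqref{elim} acts linearly on $w$ and fixes $e_i$. It at most doubles $\|\cdot\|_\sigma$, because the choice of pivots gives $\|\nu w^l\|_\sigma=|w_{p_l}|\sigma_{p_l}$. Hence the reduced vector satisfies
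\[
\|w-e_i\|_\sigma\le 2^N\cdot2\tau=e^{-R}/8\le\sigma_i/8 ,
\]
and $i$ becomes the new pivot. So every cell queried in $\mathrm{Sim}(\sigma,b)$ is indexed by one of its pivots.

The set of these pivots has at most $N$ elements and is independent of $Z$. It is therefore disjoint from $Z$ with probability at least $(1-\eps')^N$. In that event $\mathrm{Sim}(s,b)$ and $\mathrm{Sim}(\sigma,b)$ coincide step by step, since setting other entries of $\sigma$ to zero does not change the selected maximizer. This proves the claim.

\medskip\noindent\emph{Step 3: coupling with the true run.}
We now construct $b$ from $a$ while $\mathrm{Sim}(s,b)$ runs. At an idle step, let $b_t$ be a fresh uniform variable. At a step with pivot $p$, let $b_t\in[1,2)$ be determined by
\[
b_t\equiv a_p+\Delta_t \pmod 1,\qquad
\Delta_t:=\sum_{j\ne p}\frac{w_js_j}{w_ps_p}\,a_j .
\]
Only indices that are not yet pivots contribute to $\Delta_t$.

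Assume inductively that, given $(\sigma,Z,b_1,\dots,b_{t-1})$, the $a_j$ whose indices are not yet pivots are independent and uniform. The conditioning determines $w$ and $p$. Translation modulo $1$ preserves the uniform law, so $b_t$ and the remaining $a_j$ are again independent and uniform. This completes the induction and shows that $b$ has the law required in Step 2.

If $b_t=a_p+\Delta_t$ at every step that is not idle, then $v$ satisfies all stored equations. All simulated answers are then true values of $u$, and the simulation equals the true run. We bound the probability that this fails.

Say that a step with pivot $p$ has a \emph{near tie} if $|w_j|s_j\ge\gamma|w_p|s_p$ for some $j\ne p$. This event is determined by $(\sigma,Z,b_1,\dots,b_{t-1})$. Without a near tie we have $|\Delta_t|\le2n\gamma$. Since $a_p$ is conditionally independent of $\Delta_t$, the conditional probability that $a_p+\Delta_t\notin[1,2)$ is then at most $2n\gamma$. Over all steps this contributes at most $\zeta$.

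To bound the probability of a near tie at step $t$, fix a pattern that specifies, for each earlier step, either its pivot or that it is idle. There are at most $(n+1)^{t-1}$ patterns. When the run follows the pattern, the vector $w$ at step $t$ equals a fixed Borel function $W$ of $b$ and of the $\sigma_i$ with $i$ in the pattern. Indeed, one obtains $W$ by replaying the simulation with the prescribed pivots, using $s_i=\sigma_i$ at a pivot, and setting $W=0$ if the replay is impossible. A near tie requires distinct indices $j,p$ outside the pattern with $W_jW_p\ne0$ and
\[
\big|\,\ln|W_j/W_p|-R(U_j-U_p)\,\big|\le\ln\tfrac1\gamma .
\]
As $U_j$ is independent of $(W,U_p)$, this has probability at most $\frac2R\ln\frac1\gamma$ for each pair. Summing over steps, patterns and pairs gives at most $\zeta$.

Thus the true run and $\mathrm{Sim}(s,b)$ differ with probability at most $2\zeta$.

\medskip\noindent\emph{Step 4: conclusion.}
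With probability at least $(1-\eps')^N-3\zeta$, we have $|Z|>\eps n$ and the true run queries no cell indexed by $Z$. On $\mathbf E_i$ we have $|u-v_i|\le4\tau\le e^{-R}/8$. Also $v_i=0$ for $i\in Z$, while $v_i\ge e^{-R}$ for $i\notin Z$. Hence every feasible query is strictly worse than all points of $\bigcup_{i\in Z}\mathbf E_i$. That set has relative volume $|Z|/n>\eps$, so no query is reliable.
\end{proof}

Combining Theorem \ref{exact} for $N=N_c-1$ with \eqref{CZbound} gives the following; the case $N_c=1$ is trivial.

\begin{corollary}\label{free}
For all $\eps,\delta\in(0,1)$ there exists $\rho_0>0$ such that $N_d(\rho,\eps,\delta)=N_c(\eps,\delta)$ for every $d\ge1$ and every $\rho\le\rho_0$.
\end{corollary}

\begin{remark}
The example is a performance range problem in the sense of \cite{CZ} for a first-order system. Take $A(q)=\psi_1(q)-\tau$, $B=C=0$ and $D(q)=\langle q,v\rangle$. Then $\QC$ is the set where $A(q)$ is stable, and $u$ is the $H_\infty$ norm.
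\end{remark}

\section{Sampling in Low Dimension}

The constrained subset in Theorem \ref{exact} has extremely small volume. We now show that any set whose volume is not too small can be reached from a subspace of low dimension, chosen without knowledge of the set.

Fix $\Lambda\ge2$ and put
\begin{equation}\label{par}
\begin{gathered}
\ell:=\lceil\ln\Lambda\rceil+6,\qquad m:=\lceil\Lambda/\ell\rceil,\qquad r:=24\ell,\qquad \kappa:=3125\ell^2,\\
k:=mr\kappa,\qquad \beta:=(2r)^{-m}.
\end{gathered}
\end{equation}
Then $k\le C\Lambda\ln^2\Lambda$ for an absolute constant $C$, and $\beta=e^{-o(\Lambda)}$ as $\Lambda\to\infty$.

Let $I$ be a finite or countable set, and give $\{\pm1\}^I$ the uniform product measure. A \emph{density} is a nonnegative Borel function with mean $1$. For $f\in L^2$ and $\lambda\in[-1,1]$, define
\[
\St_\lambda(f):=\E f(x)f(x')=\sum_{U\subseteq I\text{ finite}}\lambda^{|U|}\hat f(U)^2 .
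\]
Here the pairs $(x_\iota,x'_\iota)$ are independent, with uniform marginals and correlation $\lambda$, and $\hat f(U)$ are the Walsh--Fourier coefficients. Thus $\St_\lambda(f)\le\St_{\lambda'}(f)$ whenever $|\lambda|\le\lambda'\le1$.

The Bonami--Beckner inequality \cite[Chapter 9]{OD} states that $\St_\lambda(f)\le\|f\|_{1+\lambda}^2$ for $0\le\lambda\le1$. It extends from finite to countable $I$ by conditioning on finitely many coordinates and passing to the limit. For a density, H\"older's inequality gives $\E f^{1+\lambda}\le(\E f^2)^\lambda$. Therefore every density with $\E f^2\le e^\Gamma$ satisfies
\begin{equation}\label{hyper}
\St_\lambda(f)\le\exp\left(\frac{2|\lambda|}{1+|\lambda|}\,\Gamma\right),\qquad -1\le\lambda\le1 .
\end{equation}

A \emph{random subcube} on $B\subseteq I$ is formed as in \cite{ABPSS}. For each $\iota\in B$, choose a uniform sign $\omega_\iota$ and a uniform label $h(\iota)\in[\kappa]$, all independently. The subcube is the list of points
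\[
x^t:=\big(\omega_\iota\,t_{h(\iota)}\big)_{\iota\in B},\qquad t\in\{\pm1\}^\kappa .
\]
For fixed $t,t'$, the pairs $(x^t_\iota,x^{t'}_\iota)$ are independent, with uniform marginals and correlation $\theta=\langle t,t'\rangle/\kappa$. When $t,t'$ are independent and uniform, $\theta$ is an average of $\kappa$ independent signs, so that
\begin{equation}\label{theta}
\Pr\{|\theta|>1/2\}\le2e^{-\kappa/8},\qquad \E e^{\alpha|\theta|}\le2e^{\alpha^2/(2\kappa)}\quad(\alpha\ge0).
\end{equation}

The next lemma is the main step. It restricts a random block of coordinates to a subcube. At least half of the mass survives, and the bound on the second moment of the remaining density improves by the factor $e^\ell$.

\begin{lemma}\label{step}
Let $j\ge12$, and let $f$ be a density on $\{\pm1\}^I$ with $\E f^2\le e^{j\ell}$. Let $B$ contain each element of $I$ independently with probability $p=12/j$. Given $B$, draw $r$ independent random subcubes on $B$. For each of them define
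\[
g(y):=2^{-\kappa}\sum_t f(x^t,y)\quad\big(y\in\{\pm1\}^{I\setminus B}\big),\qquad \mu:=\E_y\, g(y).
\]
Then, with probability at least $1-3e^{-\ell}$, one of the subcubes satisfies
\[
\mu\ge\tfrac12\qquad\text{and}\qquad \E_y(g/\mu)^2\le e^{(j-1)\ell}.
\]
\end{lemma}

\begin{proof}
Let $f_B$ be the marginal density of $f$ on the coordinates in $B$, and put $G(B):=\E f_B^2=\sum_{U\subseteq B}\hat f(U)^2$. By \eqref{hyper},
\[
\E_B\, G(B)=\St_p(f)\le e^{2pj\ell}=e^{24\ell}.
\]

Let $V(B)$ be the expectation of $\E_y g^2$ over one random subcube on $B$. Fix $t,t'$, and let $B$, the subcube and $y$ be random. The points $(x^t,y)$ and $(x^{t'},y)$ then have independent coordinate pairs, with uniform marginals and correlation $1-p+p\theta$. Hence
\[
\E_B\, V(B)=\E_\theta\,\St_{1-p+p\theta}(f).
\]
If $|\theta|\le1/2$, then $|1-p+p\theta|\le\lambda:=1-p/2$. Since $2\lambda/(1+\lambda)\le1-p/4$, inequality \eqref{hyper} bounds the integrand by $e^{(1-p/4)j\ell}=e^{(j-3)\ell}$. For other $\theta$ the integrand is at most $e^{j\ell}$. By \eqref{theta},
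\[
\E_B\, V(B)\le e^{(j-3)\ell}+2e^{-\kappa/8}e^{j\ell}\le3e^{(j-3)\ell}.
\]
Markov's inequality now shows that, with probability at least $1-2e^{-\ell}$,
\[
G(B)\le e^{25\ell}\qquad\text{and}\qquad V(B)\le3e^{(j-2)\ell}.
\]

Fix such a block $B$ and consider one subcube. We have $\mu=2^{-\kappa}\sum_t f_B(x^t)$, so $\E\mu=1$. By \eqref{hyper} and \eqref{theta},
\[
\E\mu^2=\E_\theta\,\St_\theta(f_B)\le\E_\theta\, e^{50\ell|\theta|}\le2e^{2/5}<3 .
\]
The Paley--Zygmund inequality gives $\Pr\{\mu\ge1/2\}\ge1/12$, and Markov's inequality gives $\Pr\{\E_y g^2>24V(B)\}\le1/24$. So with probability at least $1/24$ we have both $\mu\ge1/2$ and
\[
\E_y(g/\mu)^2\le96\,V(B)\le288\,e^{(j-2)\ell}\le e^{(j-1)\ell}.
\]
All $r$ subcubes fail with probability at most $e^{-r/24}=e^{-\ell}$.
\end{proof}

\begin{theorem}\label{slice}
Let $n\ge1$ and $\Lambda\ge2$, and let $k$ and $\beta$ be given by \eqref{par}. There is a random finite list $\mathbf T$ of points of $\Q$, whose law depends only on $n$ and $\Lambda$, with the following properties.
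\begin{itemize}
\item[(a)] $\mathbf T$ lies in an affine subspace of dimension at most $k$.
\item[(b)] For each Borel set $\mathbf A\subseteq\Q$ with $\vol\mathbf A\ge e^{-\Lambda}$, with probability at least $0.99$ the fraction of entries of $\mathbf T$ that lie in $\mathbf A$ is at least $\beta\vol\mathbf A$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $I=[n]\times\{1,2,\dots\}$. The binary expansion
\[
\Phi(x)_i:=\frac12+\sum_{l\ge1}2^{-l-1}x_{i,l}
\]
is an affine map that carries the uniform measure on $\{\pm1\}^I$ to the uniform measure on $\Q$.

We perform $m$ stages, numbered $j=m+11,\ m+10,\ \dots,\ 12$. At stage $j$, put each index not used so far into a block $B_j$ independently with probability $12/j$, and draw $r$ independent random subcubes on $B_j$. The last stage takes all remaining indices, so the blocks partition $I$. Choosing in each block one subcube and one of its $2^\kappa$ points determines a point $x\in\{\pm1\}^I$. Let $\mathbf T$ list $\Phi(x)$ for all $(r2^\kappa)^m$ such choices.

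For each block, each of its subcubes and each label $a\in[\kappa]$, form the vector
\[
\sum_{(i,l):\ h(i,l)=a}2^{-l-1}\omega_{i,l}\,e_i\ \in\ \mathbb R^n ,
\]
where $(i,l)$ ranges over the block. Every entry of $\mathbf T$ is the center of $\Q$ plus a linear combination of these $mr\kappa=k$ vectors. This proves (a).

For (b), let $f$ be the indicator function of $\Phi^{-1}(\mathbf A)$ divided by $\vol\mathbf A$. It is a density with $\E f^2\le e^\Lambda\le e^{(m+11)\ell}$. At each stage, apply Lemma \ref{step} to the current density, select the first subcube that satisfies its conclusion, and continue with the density $g/\mu$ on the unused indices. The current density depends only on the earlier stages, so the lemma applies conditionally on them. Since $m\le\Lambda$, the probability that some stage fails is at most $3me^{-\ell}\le3e^{-6}<0.01$.

Suppose no stage fails. Unwinding the definitions of $g$ shows that the average of $f$ over the product of the selected subcubes is the product of the $m$ values of $\mu$. This is at least $2^{-m}$. The product of the selected subcubes accounts for a fraction $r^{-m}$ of $\mathbf T$. Hence the fraction of entries in $\mathbf A$ is at least $(2r)^{-m}\vol\mathbf A$.
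\end{proof}

\begin{remark}
The dimension in Theorem \ref{slice} is optimal up to a factor $O(\ln^2\Lambda)$. Take $n=\lfloor\Lambda/\ln2\rfloor$. The hyperplanes $q_i=1/2$ cut $\Q$ into $2^n$ pieces of volume at least $e^{-\Lambda}$. An affine subspace of dimension $k$ meets at most $\sum_{i\le k}\binom ni$ of them. To meet each piece with probability greater than $1/2$, one needs $k\ge n/2$.
\end{remark}

\begin{remark}
A single random subcube on all of $I$ would not suffice. With $n$ as in the preceding remark, its image meets $\{q: q_i>1/2\text{ for all }i\}$ only if any two leading digits with the same label have the same sign. By the birthday problem, the probability of this tends to $0$ when the number of labels is $o(\Lambda^2)$.
\end{remark}

\section{Sample Size}

In this section
\[
\Lambda:=\ln\frac1{\rho\eps},\qquad M:=\min\left\{\frac1\eps,\ \Lambda^d\right\}.
\]

\subsection{Sufficient Sample Size}

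\begin{theorem}\label{upper}
Suppose $\Lambda\ge2$, and let $k\le C\Lambda\ln^2\Lambda$ and $\beta$ be given by \eqref{par}. Then
\[
N_d(\rho,\eps,\delta)\le\left\lceil\ln\frac1\delta\right\rceil\binom{k+d}{d}+1 .
\]
The algorithm evaluates $u$ only at feasible points. It accesses $\QC$ only through $\lceil\ln\frac1\delta\rceil\lceil 2/(\beta\rho\eps)\rceil$ membership tests, where $\lceil 2/(\beta\rho\eps)\rceil=(\rho\eps)^{-1-o(1)}$ as $\rho\eps\to0$.
\end{theorem}

\begin{proof}
Perform $\lceil\ln\frac1\delta\rceil$ independent rounds. In each round, draw $\mathbf T$ as in Theorem \ref{slice}, draw $\lceil2/(\beta\rho\eps)\rceil$ of its entries uniformly and independently, and keep the feasible ones. The set $\mathbf A_u$ of \eqref{target} has volume at least $\rho\eps$. So a round keeps no point of $\mathbf A_u$ with probability at most $0.01+e^{-2}<e^{-1}$. With probability at least $1-\delta$, some round keeps such a point.

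The points kept in one round lie in an affine subspace of dimension at most $k$. On that subspace, the polynomials of degree at most $d$ form a space of dimension at most $\binom{k+d}{d}$. Choose a maximal set of kept points whose evaluation functionals on this space are linearly independent, and evaluate $u$ there. The value of $u$ at every other kept point is a known linear combination of these values.

Finally, evaluate $u$ at a kept point with the smallest value over all rounds, if there is one. If some kept point lies in $\mathbf A_u$, so does this one.
\end{proof}

\begin{remark}
As in the indirect approach of \cite{CZ}, the volume of $\QC$ need not be known in advance. Begin each round by drawing uniform points of $\Q$ until one is feasible. If this takes $L$ draws, use $1/(10L)$ in place of $\rho$. This number exceeds $\vol\QC$ with probability at most $0.1$, and $0.1+0.01+e^{-2}<e^{-1}$. The number of evaluations becomes random. Since $L$ is geometric, for fixed $d$ its expectation is at most a constant multiple of the bound in Theorem \ref{upper}.
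\end{remark}

Indices such as the spectral abscissa and the $H_\infty$ norm are not polynomials, but they are functions of state space matrices that often depend polynomially on $q$. The same scheme applies when the costly step is to obtain those matrices.

\begin{corollary}\label{model}
Suppose that an evaluation at $q\in\Q$ returns a vector $Y(q)$ whose entries are unknown polynomials of degree at most $d$. Suppose that $u(q)$ and the membership of $q$ in $\QC$ are known Borel functions of $(q,Y(q))$, that $\vol\QC\ge\rho$, and that $\Lambda\ge2$. Then $\lceil\ln\frac1\delta\rceil\binom{k+d}{d}$ evaluations of $Y$ suffice to find a reliable point with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
In each round of the preceding proof, interpolate $Y$ on all the drawn entries before discarding any. The same evaluation points serve for every component of $Y$. Then compute feasibility and $u$ from $Y$.
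\end{proof}

\subsection{Necessary Sample Size}

We show that the exponent $d$ of $\Lambda$ cannot be lowered. Call $v\in[-5,5]^K$ \emph{separated} if one entry $v_J$ is at most $-3$ and all other entries are at least $-1$. The following lemma is a standard application of the method in \cite{ACD}; we include the proof for completeness.

\begin{lemma}\label{spike}
Let $K\ge18$. Suppose that a randomized procedure makes $N$ adaptive exact linear measurements of $v$, and finds $J$ with probability at least $2/3$ for every separated $v$. Then $N\ge K/(64\ln K)$.
\end{lemma}

\begin{proof}
We may assume $N\le K$. Let $g$ be standard Gaussian in $\mathbb R^K$, let $J$ be uniform on $[K]$ and independent of $g$, and put $\alpha=8\sqrt{\ln K}$. With probability at least $1-2/K$ we have $\|g\|_\infty\le\alpha/4$, and then $v=\frac4\alpha(g-\alpha e_J)$ is separated. Hence some deterministic procedure finds $J$ from $N$ measurements of $g-\alpha e_J$ with probability at least $2/3-2/K$.

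By Gram--Schmidt, replacing any redundant measurement by a new one, we may take the measurement vectors $o^1,\dots,o^N$ to be orthonormal. Let $P_0$ and $P_j$ be the laws of the answers when the measured vector is $g$ and $g-\alpha e_j$, respectively. Given the earlier answers, the $t$-th answer is normal with variance $1$. Its mean is $0$ under $P_0$ and $-\alpha o^t_j$ under $P_j$. The chain rule for relative entropy gives
\[
\sum_{j=1}^K D(P_0\|P_j)=\frac{\alpha^2}{2}\,\E_{P_0}\sum_{t=1}^N\sum_{j=1}^K(o^t_j)^2=\frac{\alpha^2N}{2}.
\]
By Pinsker's and Jensen's inequalities, the probability of finding $J$ is at most
\[
\frac1K+\frac1K\sum_{j=1}^K\sqrt{\tfrac12D(P_0\|P_j)}\ \le\ \frac1K+4\sqrt{\frac{N\ln K}{K}} .
\]
Since $2/3-3/K\ge1/2$, the claim follows.
\end{proof}

\begin{theorem}\label{lower}
For each $d\ge1$ there exists $c_d>0$ such that, for all $\rho\in(0,1]$, $\eps\le1/10$ and $\delta\le1/3$,
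\[
N_d(\rho,\eps,\delta)\ge c_d\,\frac{M}{\ln^{d+1}M}.
\]
\end{theorem}

\begin{proof}
We have $M\ge\ln10$ and $N_d\ge1$, so we may assume that $M$ exceeds a large constant depending on $d$. Put
\[
n:=\left\lfloor\frac{M^{1/d}}{11\ln M}\right\rfloor,\qquad K:=\binom nd,\qquad \eta:=\frac1{45Kn^3}.
\]
Then $18\le(n/d)^d\le K\le n^d<M$ and $\eta\ge M^{-5}$. Consequently $n\ln\frac1\eta\le\frac5{11}M^{1/d}<\Lambda/2$, which gives
\begin{equation}\label{cases}
\eta^n>\sqrt{\rho\eps}\ge\min\{\rho,\eps\}.
\end{equation}

Index the entries of a separated vector $v$ by the $d$-element subsets of $[n]$, and define
\[
P_v(q):=\sum_{|S|=d}v_S\prod_{i\in S}q_i .
\]
Then $P_v(\one_S)=v_S$ for $|S|=d$. On $\Q$, both $P_v$ and its first partial derivatives are bounded in absolute value by $5K$. In each of the two cases allowed by \eqref{cases}, we shall choose $\QC$ and $u-P_v$ independently of $v$ so that any reliable point determines $J$.

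\medskip\noindent\emph{Case 1: $\rho<\eta^n$.}
Let $\tau=1/(20K)$, $\QC=\{q\in\Q:\psi_d(q)<\tau\}$ and $u=P_v$. By Lemma \ref{cells}, $\vol\QC\ge(40Kn)^{-n}\ge\eta^n>\rho$. On the cell $\mathbf E_S$ we have $|u-v_S|\le5K\cdot2\tau=1/2$. Thus every point of $\mathbf E_J$ is strictly better than every point of the other cells. The relative volume of $\mathbf E_J$ is $1/K>1/M\ge\eps$. Hence all reliable points lie in $\mathbf E_J$.

\medskip\noindent\emph{Case 2: $\eps<\eta^n$.}
Let $\QC=\Q$, and put
\[
u(q):=\begin{cases}P_v(q)+2\sum_i q_i,& d=1,\\ P_v(q)+5K\psi_d(q),& d\ge2.\end{cases}
\]
This is a multi-affine polynomial of degree at most $d$. We claim that every vertex $z\ne\one_J$ of $\Q$ satisfies
\begin{equation}\label{gap}
1\le u(z)-u(\one_J)\le15Kn^2 .
\end{equation}
For $d=1$ this holds because the coefficient indexed by $J$ lies in $[-3,-1]$ and the others lie in $[1,7]$. For $d\ge2$ we have $u(\one_J)\in[-5,-3]$ and $u(z)\le5K+5Kn^2$. Moreover, $u(z)\ge-1$ if $z$ has exactly $d$ ones, and $u(z)\ge-5K+5K=0$ otherwise. This proves \eqref{gap}.

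Since $u$ is multi-affine, $u(q)=\E u(X)$, where $X$ is the random vertex with independent coordinates of means $q_i$. Also
\[
\|q-\one_J\|_\infty\le\Pr\{X\ne\one_J\}\le n\|q-\one_J\|_\infty .
\]
Together with \eqref{gap}, this gives
\[
\|q-\one_J\|_\infty\ \le\ u(q)-u(\one_J)\ \le\ 15Kn^3\,\|q-\one_J\|_\infty .
\]
So $u\le u(\one_J)+1/3$ on the cube of side $\eta$ at the corner $\one_J$, whose volume exceeds $\eps$. A reliable point $\hat q$ must therefore satisfy $u(\hat q)\le u(\one_J)+1/3$. Then $\|\hat q-\one_J\|_\infty\le1/3$, and rounding $\hat q$ reveals $J$.

\medskip
In both cases, an evaluation of $u$ is one linear measurement of $v$ plus a known constant. When the algorithm succeeds, its best feasible query is reliable and determines $J$. Lemma \ref{spike} now gives
\[
N_d(\rho,\eps,\delta)\ge\frac{K}{64\ln K}\ge\frac{(n/d)^d}{64\ln M}\ge c_d\,\frac{M}{\ln^{d+1}M}. \qedhere
\]
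\end{proof}

\begin{corollary}\label{both}
For each $d\ge1$ there exist $c_d,C_d>0$ such that, for all $\rho\in(0,1]$, $\eps\le1/10$ and $\delta\le1/3$,
\[
c_d\,\frac{M}{\ln^{d+1}M}\ \le\ N_d(\rho,\eps,\delta)\ \le\ C_d\,M\,\ln^{2d}M\,\ln\frac1\delta .
\]
\end{corollary}

\begin{proof}
The lower bound is Theorem \ref{lower}. If $M=1/\eps$, the upper bound follows from \eqref{CZbound}, since $N_c\le\lceil\frac1\eps\ln\frac1\delta\rceil$. If $M=\Lambda^d$, it follows from Theorem \ref{upper}, since $\binom{k+d}{d}\le(k+1)^d$, $k\le C\Lambda\ln^2\Lambda$ and $\ln\Lambda\le\ln M$.
\end{proof}

\end{document}
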